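# The Sample Complexity of Inferring Cancer Pathways and Their Linear Progression from Noisy Mutation Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the pathway linear progression model of Raphael and Vandin, $n$ genes are divided into $K$ ordered pathways, and a tumor carries one mutation in each pathway up to its stage. Their recovery guarantees cover data with no errors or with at most one rare error per sample. Their simulations instead flip every entry independently with probability $p$. We determine, up to absolute constants, how many samples any method needs in the uniform version of the model under this noise.

Let $\Lambda=1+np(1-p)/(1-2p)^2$, which for small $p$ is about one plus the expected number of errors per sample. For $K\ge3$, $n\ge4K$, known $p<1/2$ and failure probability $\delta\le1/10$, the worst-case sample complexity of exact recovery is
$$\Theta\big(Kn\,\Lambda^2\min\{K,\sqrt\Lambda\}\,\ln(n/\delta)\big).$$
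The cost of errors thus grows with exponent $5/2$ until $\Lambda=K^2$, and with exponent $2$ afterward. The lower bound comes from an explicit family of partitions. It is attained by an algorithm that relates each gene to the total mutation count and runs in linear time after a precomputation. For at most $\sqrt n$ pathways of equal size we also determine the sample complexity, which is much smaller.

## 1. INTRODUCTION

Tumors of the same type often carry mutations in different genes, and each tumor is usually sequenced only once. Both facts make the order of mutations difficult to learn. Raphael and Vandin (2015) proposed to look for an order on unknown sets of mutually exclusive genes, and to infer the sets together with their order. Their method finds the ordered partition that explains the data with the fewest changed entries, using an integer linear program (ILP).

They gave two guarantees for data from a uniform generative model. Without errors, $Kn^2\ln(2n^2/\delta)$ samples suffice for recovery with probability $1-\delta$. The second guarantee assumes pathways of equal size and allows one flipped entry in a sample, with probability $q$. Its hypothesis forces $q\le4K/n^2$, and its sample bound is at least $8n^4K^{-2}\ln(2n^2/\delta)$. In their simulations every entry is flipped independently, and the number of samples needed rises quickly with the error rate.

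This leaves open how much of that cost a better method could avoid. We answer this question for the independent errors used in the simulations, at every error rate below $1/2$.

### 1.1. Previous work

Cristea et al. (2017) and Mohaghegh Neyshabouri et al. (2020) developed probabilistic methods for the joint inference of pathways and progression. The latter report better performance than the ILP on synthetic data. Vandin et al. (2016) proved matching sample bounds for identifying a pathway by mutual exclusivity, in a setting without progression. We know of no earlier sample lower bound for the pathway linear progression model.

The problem is also related to variable clustering. Bunea et al. (2020) proved minimax thresholds for block covariance models, and Berthet et al. (2019) did so for an Ising model with two blocks. Their lower bounds concern Gaussian and Ising distributions and do not apply here. For fixed $K$ and $p>0$, the Gaussian threshold does suggest the rate $n^3\ln n$ that we prove. The dependence on $K$ and the exponent $5/2$ come from the unobserved stage of the tumor.

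Several ideas in our algorithms have precedents. Youn and Simon (2012) used the numbers of mutations in tumors to estimate mutation order. Estimators based on the Hamming weight of a noisy string are used in population recovery (De et al., 2017; Polyanskiy et al., 2017). Refining an approximate order in rounds is a technique from noisy sorting (Mao et al., 2018). The reductions from estimation to testing are standard (Tsybakov, 2009).

### 1.2. Contributions

Throughout, $K\ge3$, $0\le p<1/2$ and $0<\delta\le1/10$.

First, for $n\ge4K$ we construct partitions on which every method needs $\Omega(Kn\Lambda^2\min\{K,\sqrt\Lambda\}\ln(n/\delta))$ samples, even if it knows $p$ and all pathway sizes. Without the logarithm, the same bound applies to methods that only have to place 99% of the genes correctly on average.

Second, we give an efficient algorithm that, given $K$ and $p$, recovers every partition from that many samples, up to a constant factor.

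Third, for pathways of equal size we prove upper and lower bounds that differ only inside the logarithm. They agree up to constants when $K\le\sqrt n$.

## 2. METHODS AND ALGORITHMS

### 2.1. Model and problem definition

Let $\mathcal P=(P_1,\dots,P_K)$ be an ordered partition of the genes $[n]=\{1,\dots,n\}$ into nonempty pathways, and write $\sigma(g)=k$ if $g\in P_k$. The $m$ rows of the mutation matrix are generated independently as follows.

1. A stage $T$ is drawn uniformly from $[K]$.
2. For each $k\le T$, independently, one gene is drawn uniformly from $P_k$. Let $X\in\{0,1\}^n$ indicate the drawn genes.
3. Each entry of $X$ is flipped independently with probability $p$. Only the resulting row $Y$ is observed.

Steps 1 and 2 are the uniform model of Raphael and Vandin (2015), and step 3 is the noise in their section 3.1. Let $Q_{\mathcal P}$ be the law of $Y$, and put
$$Z_g=\frac{Y_g-p}{1-2p},\qquad v=\frac{p(1-p)}{(1-2p)^2},\qquad \Lambda=1+nv .$$
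Given $X$, the variables $Z_g$ are independent, with mean $X_g$ and variance $v$. For $p\le1/4$ we have $p\le v\le3p$.

**Recovery problem.** An estimator receives the matrix and the parameters $K,p$, and assigns an index in $[K]$ to each gene. It may be randomized and may take unlimited time. It *recovers* a family of partitions if, for every $\mathcal P$ in the family, it outputs $\sigma$ with probability at least $1-\delta$. The *sample complexity* of the family is the least $m$ for which such an estimator exists.

### 2.2. Conditions for reconstruction with errors

The letters $c$ and $C$ denote positive absolute constants. Proofs are given in the Appendix. Define
$$N=Kn\,\Lambda^2\min\{K,\sqrt\Lambda\}.$$

**Theorem 2.1.** *Let $K\ge3$, $n\ge4K$, $0\le p<1/2$ and $\delta\le1/10$. There are pathway sizes, depending only on $n,K,p$, such that the family $\mathcal F$ of partitions with these sizes has the following properties.*

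*(a) Recovering $\mathcal F$ requires $m\ge cN\ln(n/\delta)$.*

*(b) If $m\le cN$, then every estimator misplaces at least $n/96$ genes in expectation, for some $\mathcal P\in\mathcal F$.*

The idea of the construction is as follows. We make $P_{K-1}$ twice as large as $P_K$. It is also mutated twice as often, so all genes in these two pathways have the same frequency. They can be separated only through correlations with other noisy entries, which costs a factor $\Lambda^2$.

Moreover, only a fraction $2/K$ of the tumors reach these pathways, and we make those tumors hard to recognize. Before $P_{K-1}$ we place about $L$ pathways with about $n/L$ genes each. Each contains about $\Lambda/L$ errors, so together they carry information of order $L^2/\Lambda$ about the stage. Up to $L\approx\sqrt\Lambda$ stages therefore look alike, and the informative tumors are diluted by that factor.

No construction does better.

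**Theorem 2.2.** *Let $3\le K\le n$, $0\le p<1/2$ and $\delta\le1/10$. Algorithm A below recovers the family of all partitions from at most $CN\ln(n/\delta)$ samples. It uses $O(mn)$ arithmetic operations, given a table of $O(Kn)$ numbers that depend only on $n,K,p$.*

For pathways of equal size the relevant quantity is the noise within one pathway.

**Theorem 2.3.** *Let $K\ge3$, $n=Kb$, $0\le p<1/2$, $\delta\le1/10$ and $\lambda=1+bv$. The sample complexity $m_{\rm eq}$ of the partitions into $K$ pathways of size $b$ satisfies*
$$c\,n\lambda\min\{K,\lambda\}\ln(b/\delta)\ \le\ m_{\rm eq}\ \le\ C\,n\lambda\min\{K,\lambda\}\ln(n/\delta).$$
*Algorithm B below attains the upper bound in polynomial time.*

### 2.3. Algorithms

Both algorithms use a *sign test* for a statistic $V$ of one row. The test divides the rows into batches, averages $V$ in each batch, and returns the majority sign. The batch sizes are specified in the proofs.

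**Algorithm A (arbitrary sizes).** Define an odd increasing function $H$ by
$$H(x)=x\quad\text{if }K\le\sqrt\Lambda,\qquad\quad H(x)=\int_0^x\Big(\frac{\sin(y/R)}{y/R}\Big)^2dy\quad\text{otherwise},$$
where $R=4\sqrt\Lambda$. For $1\le k<K$, let
$$\Phi_k(t)=H(k+\tfrac12-t)\,H(K+1-t).$$
Write $\nabla\Phi(t)=\Phi(t+1)-\Phi(t)$, and for each gene $g$ define
$$V_{g,k}=Z_g\sum_{J\subseteq[n]\setminus\{g\}}\nabla^{|J|+1}\Phi_k(1)\prod_{u\in J}Z_u. \tag{1}$$
We will show that $\mathbf E V_{g,k}$ is positive if $\sigma(g)>k$ and negative otherwise. The algorithm assigns to $g$ one plus the number of $k$ for which the sign test for $V_{g,k}$ is positive.

The sum in (1) is a linear combination of elementary symmetric polynomials. Hence $V_{g,k}$ depends only on $k$, $Y_g$ and the row sum of $Y$. Its $O(Kn)$ values can be tabulated with polynomially many arithmetic operations and evaluations of $H$.

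**Algorithm B (equal sizes).** Call $\tau:[n]\to[K]$ *$D$-accurate* if $|\tau(g)-\sigma(g)|<D$ for all $g$. Start with any $\tau$, and with $D$ the least power of two that is at least $K$. Put $s=\lceil120\lambda\rceil$, and write $Z(G)=\sum_{u\in G}Z_u$. While $D\ge2$, perform the following round with fresh rows.

1. For each $k$, list the genes with $\tau\le k-4D$ by decreasing $\tau$, and those with $\tau\ge k+4D$ by increasing $\tau$. For $j\ge1$, let $G_j^-$ and $G_j^+$ consist of the first $jsb$ genes of the respective list, whenever that list is long enough. A row is *accepted at $k$* if $Z(G_j^-)\ge js/2$ and $Z(G_j^+)\le js/2$ for all these sets.
2. Compare each unordered pair of genes $g,h$ once. If $|\tau(g)-\tau(h)|\ge2D$, declare the gene with smaller $\tau$ earlier. Otherwise apply the sign test to
$$V=(Z_g-Z_h)\,\mathbf 1[\text{the row is accepted at }\tau(g)].$$
Declare $g$ earlier if the result is positive, and $h$ earlier if not.
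3. Let $r(g)$ be the number of genes declared earlier than $g$. Replace $\tau(g)$ by $1+\lfloor r(g)/b\rfloor$, and $D$ by $D/2$.

The output is the final $\tau$.

## 3. CONSEQUENCES FOR STUDY SIZE

Table 1 expresses the theorems in terms of the expected number $E=np$ of errors per sample.

**Table 1.** Sample complexity divided by $\ln(n/\delta)$, up to absolute constants, for $p\le1/4$, $K\ge3$ and $n\ge4K$. The last column assumes that $K$ divides $n$ and $K\le\sqrt n$.

| Errors per sample | Arbitrary sizes | Equal sizes |
|---|---|---|
| $E\le1$ | $Kn$ | $n$ |
| $1\le E\le K$ | $KnE^{5/2}$ | $n$ |
| $K\le E\le K^2$ | $KnE^{5/2}$ | $nE^2/K^2$ |
| $E\ge K^2$ | $K^2nE^2$ | $nE$ |

For $n\ge4K$, the error-free bound $O(Kn^2\ln(n/\delta))$ of Raphael and Vandin can be improved by a factor of order $n$ and no more. With errors, some estimator achieves their bound on all partitions if and only if
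$$\Lambda=O\big(\max\{\sqrt{n/K},\,n^{2/5}\}\big).$$

For fixed $K$, $p>0$ and $\delta$, arbitrary sizes require $\Theta(n^3\ln n)$ samples, while equal sizes require $\Theta(n^2\ln n)$. Simulations with equal sizes can therefore understate the worst-case study size by a factor of order $n$.

The lower bound is also explicit. Take $K=5$, $p=0.05$ and pathway sizes $100,100,100,200,100$. Inequality (3) below applies with $L=3$ and $b=100$. It shows that recovering the partitions with these sizes with probability $0.9$ takes more than 77,000 samples.

## 4. CONCLUSIONS

We determined the worst-case sample complexity of the uniform pathway linear progression model under independent errors, for $K\ge3$ and $n\ge4K$. The hardest instances combine equal gene frequencies in the last two pathways with uncertainty about the stage of each tumor. The lower bounds apply to the ILP, to likelihood methods, and to any larger model class that contains this one.

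Our algorithms assume that $K$ and $p$ are known, and their constants are not optimized. We do not claim that the ILP attains the same rates. The sharp constants remain open, as does the exact logarithmic factor for very many small pathways of equal size.

## 5. APPENDIX

### 5.1. Proofs of the lower bounds

In the next three lemmas, $\mathcal F$ is the family of all partitions with some fixed sizes, where $|P_{K-1}|=a\ge b=|P_K|$. A *swap* exchanges one gene of $P_{K-1}$ with one gene of $P_K$.

**Lemma 5.1.** *Let $p>0$, and let the integer $1\le L\le K-2$ satisfy*
$$\sum_{k=K-L}^{K-2}\frac1{|P_k|}\le v, \tag{2}$$
*where the sum is empty for $L=1$. If $\mathcal P'$ is obtained from $\mathcal P\in\mathcal F$ by a swap, then*
$$\mathrm{KL}(Q_{\mathcal P'}\|Q_{\mathcal P})\le\kappa:=\frac{2e}{KLa^2b^2v}\Big((a-2b)^2+\frac{a+b}{v}\Big).$$

**Proof.** Let $\nu$ be the law of $n$ independent Bernoulli($p$) entries. Expectations in this proof are under $\nu$. Let $\ell_u$ equal $(1-p)/p$ if $Y_u=1$, and $p/(1-p)$ otherwise. The $\ell_u$ are positive and independent, with mean $1$ and variance $1/v$.

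Given $X$, the density of $Y$ with respect to $\nu$ is $\prod_{u:X_u=1}\ell_u$. Hence the density of $Q_{\mathcal P}$ is
$$f=\frac1K\sum_{t=1}^K\Pi_t,\qquad \Pi_t=A_1\cdots A_t,\qquad A_k=\frac1{|P_k|}\sum_{u\in P_k}\ell_u .$$

Suppose the swap exchanges $g\in P_{K-1}$ and $h\in P_K$, and put $\Delta=\ell_h-\ell_g$. Only two averages change: $A'_{K-1}=A_{K-1}+\Delta/a$ and $A'_K=A_K-\Delta/b$. The density $f'$ of $Q_{\mathcal P'}$ therefore satisfies
$$f'-f=\frac{\Pi_{K-2}}K\big(A'_{K-1}(1+A'_K)-A_{K-1}(1+A_K)\big)=\frac{\Pi_{K-2}\,\Delta\,W}{Kab},$$
where
$$W=b+bA_K-aA'_{K-1}=b+\sum_{u\in P_K\setminus\{h\}}\ell_u-\sum_{u\in P_{K-1}\setminus\{g\}}\ell_u .$$
The variables $\Delta$, $W$ and $(A_1,\dots,A_{K-2})$ involve disjoint sets of genes, so they are independent. Moreover,
$$\mathbf E\Delta^2=\frac2v,\qquad \mathbf EW^2=(2b-a)^2+\frac{a+b-2}{v}.$$

Let $I=\{K-1-L,\dots,K-2\}$, a set of $L$ stages. Keeping only these terms of $f$ and using the inequality between arithmetic and harmonic means,
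$$\frac1f\le\frac K{\sum_{t\in I}\Pi_t}\le\frac K{L^2}\sum_{t\in I}\frac1{\Pi_t}.$$
For $t\in I$, independence and (2) give
$$\mathbf E\frac{\Pi_{K-2}^2}{\Pi_t}=\prod_{k\le t}\mathbf EA_k\prod_{k=t+1}^{K-2}\mathbf EA_k^2=\prod_{k=t+1}^{K-2}\Big(1+\frac1{v|P_k|}\Big)\le e .$$
Since the Kullback–Leibler divergence is at most the $\chi^2$ divergence,
$$\mathrm{KL}(Q_{\mathcal P'}\|Q_{\mathcal P})\le\mathbf E\frac{(f'-f)^2}{f}\le\frac{\mathbf E\Delta^2\;\mathbf EW^2}{K^2a^2b^2}\cdot\frac{Ke}{L}\le\kappa .\qquad\blacksquare$$

**Lemma 5.2.** *Under the hypotheses of Lemma 5.1, recovering $\mathcal F$ requires $m\ge\ln(ab/\delta)/(2\kappa)$.*

**Proof.** Fix $\mathcal P\in\mathcal F$. Its $ab$ swaps are distinct partitions. When the data come from $\mathcal P$, one of them, say $\mathcal P'$, is output with probability at most $\delta/(ab)$. When the data come from $\mathcal P'$, it is output with probability at least $1-\delta$. The data processing inequality for this event gives
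$$m\kappa\ge(1-\delta)\ln(ab/\delta)-\ln2\ge\tfrac12\ln(ab/\delta),$$
where the last step uses $\delta\le1/10$. ∎

When errors are rare, the obstacle is that some genes are never mutated.

**Lemma 5.3.** *For every $p$, recovering $\mathcal F$ requires $m\ge Kb\ln(b/\delta)/54$.*

**Proof.** An estimator can add noise itself, so we may assume $p=0$. Draw $\mathcal P$ uniformly from $\mathcal F$. Let $U$ be the event that each of $P_{K-1}$ and $P_K$ contains a gene that is mutated in no row.

Fix the data and the random choices of the estimator. If the output is a partition in $\mathcal F$ with two such genes, then swapping them gives a different partition of the same likelihood. Summing over the data and the random choices shows that $\Pr(U\text{ and correct output})\le\Pr(\text{wrong output})$. Hence $\Pr(U)\le2\delta$.

Now fix $\mathcal P$ and $b$ disjoint pairs in $P_{K-1}\times P_K$. A row meets a given pair with probability $\theta\le\min\{2/3,\,3/(Kb)\}$. It meets two given pairs with probability $2/(Kab)\le2/(Kb^2)$. Put $x=m/(Kb)$. A given pair is missed by all rows with probability
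$$r=(1-\theta)^m\ge e^{-2\theta m}\ge e^{-6x}.$$
Two given pairs are both missed with probability at most
$$\big((1-\theta)^2+2/(Kb^2)\big)^m\le r^2e^{18x/b}.$$
The second moment inequality for the number of missed pairs now gives
$$\frac1{2\delta}\le\frac1{\Pr(U)}\le\frac{br+b^2r^2e^{18x/b}}{(br)^2}\le\frac{e^{6x}}b+e^{18x/b}.$$
So either $e^{6x}\ge b/(4\delta)$, or $e^{18x}\ge(4\delta)^{-b}\ge b/(4\delta)$. In both cases $18x\ge\ln(b/(4\delta))\ge\frac13\ln(b/\delta)$. ∎

**Proof of Theorem 2.1.** Set
$$b=\lfloor n/12\rfloor\ge n/24,\qquad a=2b,\qquad L=\min\big\{K-2,\ 1+\lfloor\sqrt{nv/2}\rfloor\big\}.$$
Then $L\ge\frac13\min\{K,\sqrt\Lambda\}$ and $\ln(b/\delta)\ge\frac13\ln(n/\delta)$.

If $L>1$, give each of $P_{K-L},\dots,P_{K-2}$ exactly $\lceil n/(2(L-1))\rceil$ genes. At least $n/4-(L-1)\ge K-L+1$ genes remain. Distribute them among the first $K-L-1\ge1$ pathways, leaving none empty. Condition (2) holds because its left side is at most $2(L-1)^2/n\le v$.

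(a) If $nv<1$, then $N\le6Kn$ and Lemma 5.3 proves the claim. If $nv\ge1$, then Lemma 5.1 gives $\kappa=3e/(2KLb^3v^2)$, and Lemma 5.2 gives
$$m\ge\frac{KLb^3v^2}{3e}\,\ln\frac{2b^2}{\delta}. \tag{3}$$
Since $nv\ge\Lambda/2$, we have $KLb^3v^2\ge cN$, as required.

(b) Suppose $m\le cN$ with $c$ small enough. We claim that the laws of the whole matrix under two partitions of $\mathcal F$ that differ by a swap are at total variation distance at most $1/2$. If $nv\ge1$, Pinsker's inequality bounds the distance by $\sqrt{m\kappa/2}$. If $nv<1$, couple the matrices so that they agree unless a swapped gene is drawn in step 2 of the model. This bounds the distance by $3m/(Kb)$. The claim follows in both cases.

Fix a partition and $b$ disjoint pairs $(g_i,h_i)\in P_{K-1}\times P_K$, and swap each pair independently with probability $1/2$. Conditionally on all other pairs, the claim shows that $g_i$ is misplaced with probability at least $1/4$. The expected number of misplaced genes is thus at least $b/4\ge n/96$ on average over these partitions, and hence for one of them. ∎

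**Proof of the lower bound in Theorem 2.3.** If $bv<1$, then $\lambda<2$ and Lemma 5.3 applies. Otherwise take $a=b$ and $L=\min\{K-2,\,1+\lfloor bv\rfloor\}$. Then (2) holds, $L\ge\frac13\min\{K,\lambda\}$, and
$$\kappa=\frac{2e}{KLb^2v}\Big(1+\frac2{bv}\Big)\le\frac{12e}{nL\lambda}.$$
Lemma 5.2 completes the proof. ∎

### 5.2. Proofs of the upper bounds

We use the following standard guarantee for the sign test.

**Lemma 5.4.** *Suppose $\mathbf EV\ne0$ and $\mathbf EV^2\le\rho(\mathbf EV)^2$. With $\lceil8\ln(1/\eta)\rceil$ batches of $\lceil4\rho\rceil$ rows, the sign test returns the sign of $\mathbf EV$ with probability at least $1-\eta$.*

**Proof.** By Chebyshev's inequality, each batch has the correct sign with probability at least $3/4$. Apply Hoeffding's inequality to the number of correct batches. ∎

**Proof of Theorem 2.2.** Fix $g$ and $k$, and write $\Phi=\Phi_k$ and $\beta=|P_{\sigma(g)}|$. Write (1) as $V=Z_gF(Z)$, where $F$ is multilinear and does not involve $Z_g$.

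*The mean.* If a binary vector $x$ has $d$ ones outside $g$, Newton's difference formula gives
$$F(x)=\sum_j\binom dj\nabla^{j+1}\Phi(1)=\nabla\Phi(d+1). \tag{4}$$
By multilinearity and conditional independence, $\mathbf E[V\mid X]=X_gF(X)=X_g\nabla\Phi(T)$. Since $\Phi(K+1)=0$, summing over the stages gives
$$\mathbf EV=\frac1{K\beta}\sum_{t=\sigma(g)}^K\nabla\Phi(t)=\frac{H(\sigma(g)-k-\frac12)\,H(K+1-\sigma(g))}{K\beta}.$$
This is positive if $\sigma(g)>k$ and negative otherwise. Both choices of $H$ satisfy $H(\frac12)H(1)\ge\frac13$, so
$$|\mathbf EV|\ge\frac1{3K\beta}. \tag{5}$$

*The second moment.* Expand $F$ around $X$:
$$F(Z)=\sum_{J\subseteq[n]\setminus\{g\}}\partial_JF(X)\prod_{u\in J}(Z_u-X_u).$$
Given $X$, the products are orthogonal and have second moments $v^{|J|}$. Partial derivatives of a multilinear polynomial are finite differences. So (4) gives $\partial_JF(X)=\nabla^{|J|+1}\Phi(1+d_J)$, where $d_J$ counts the ones of $X$ outside $J\cup\{g\}$.

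We have $T-|J|\le1+d_J\le T+1$, and there are at most $n^j/j!$ sets of size $j$. Therefore
$$\mathbf E[F(Z)^2\mid X]\le\Gamma(T),\qquad \Gamma(t):=\sum_{j\ge0}\frac{(nv)^j}{j!}\sum_{i=-j}^{1}\big(\nabla^{j+1}\Phi(t+i)\big)^2 .$$
Also $\mathbf E[Z_g^2\mid X]=X_g+v$, and $\mathbf E[X_g+v\mid T]\le1/\beta+v\le\Lambda/\beta$. Hence
$$\mathbf EV^2\le\frac{\Lambda}{K\beta}\sum_{t=1}^K\Gamma(t). \tag{6}$$

We claim that
$$\sum_{t=1}^K\Gamma(t)\le C\Lambda\min\{K,\sqrt\Lambda\}. \tag{7}$$

If $K\le\sqrt\Lambda$, then $\Phi$ is quadratic, $\nabla^2\Phi=2$, and $|\nabla\Phi(t)|=|2t-k-K-\frac12|\le2K$ for $1\le t\le K+1$. Thus $\Gamma(t)\le8K^2+12nv\le20\Lambda$, which gives (7).

Suppose $K>\sqrt\Lambda$. On the real line $0\le H'\le1$ and $\int H'=\pi R$. So $|H|\le\pi R/2$ and $\|H'\|_2^2\le\pi R$, and the product rule gives $\|\Phi'\|_2^2\le(\pi R)^3$.

The function $H$ is entire of exponential type $2/R$, so $\Phi'$ is entire of type at most $4/R=\Lambda^{-1/2}$. By the Paley–Wiener theorem, an entire function of type at most $\alpha$ that is square integrable on the real line has its Fourier transform supported in $[-\alpha,\alpha]$. Plancherel's identity then gives
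$$\|\Phi^{(j+1)}\|_2^2\le\Lambda^{-j}(\pi R)^3 .$$

Next, $\nabla^{j+1}\Phi(t)$ is the average of $\Phi^{(j+1)}(t+y_0+\dots+y_j)$ over $y\in[0,1]^{j+1}$. Applying Jensen's inequality, summing over $t$ and integrating over $y_0$ first, we obtain
$$\sum_{t\in\mathbb Z}\big(\nabla^{j+1}\Phi(t)\big)^2\le\|\Phi^{(j+1)}\|_2^2 .$$
Since $nv\le\Lambda$,
$$\sum_{t=1}^K\Gamma(t)\le(\pi R)^3\sum_{j\ge0}\frac{j+2}{j!}=3e(4\pi)^3\Lambda^{3/2},$$
which proves (7).

*Samples and time.* By (5), (6), (7) and $\beta\le n$, Lemma 5.4 applies with $\rho=CN$. Take $\eta=\delta/n^2$ and use the same batches for all $n(K-1)$ tests. With probability at least $1-\delta$ they are all correct, and then the output is $\sigma$.

For each gene and batch, count the rows with each value of the pair ($Y_g$, row sum). This takes $O(mn)$ operations in total. All tests together then take $O(Kn^2)$ operations per batch. A batch has at least $Kn$ rows, so these also total $O(mn)$. ∎

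**Proof of the upper bound in Theorem 2.3.** The initial $\tau$ is $D$-accurate. Consider one round, condition on all earlier rows, and assume that $\tau$ is $D$-accurate. Let $\omega_k(t)$ be the probability that a row is accepted at $k$, given $T=t$.

*Counts in a set of genes.* Let $G$ contain $xb$ genes, where $x=js$, and condition on $T=t$. Write $Z(G)=X(G)+\xi$.

If every gene of $G$ has $\sigma>t$, then $X(G)=0$. If every gene has $\sigma\le t$, then $X(G)$ is a sum of independent Bernoulli variables, one per pathway, with total mean $x$. In that case Chernoff's bound gives $\Pr(X(G)\le3x/4)\le e^{-x/32}$.

Given $X$, the variable $\xi$ is a sum of independent centered terms with total variance $xbv\le x\lambda$. Each term is bounded in absolute value by $1/(1-2p)=\sqrt{1+4v}\le2\lambda$. By Bernstein's inequality, each of the events $\xi\ge x/4$ and $\xi\le-x/4$ has probability at most $e^{-x/(40\lambda)}\le e^{-3j}$. Since $2e^{-3j}\le10^{-j}$,
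$$\begin{aligned}\Pr(Z(G)\le x/2\mid T=t)&\le10^{-j}&&\text{if }\sigma\le t\text{ on }G,\\ \Pr(Z(G)\ge x/2\mid T=t)&\le10^{-j}&&\text{if }\sigma>t\text{ on }G.\end{aligned}\tag{8}$$

*Acceptance selects stages near $k$.* The first list at $k$ contains only genes with $\sigma<k-3D$, and the second only genes with $\sigma>k+3D$. By (8),
$$\omega_k(t)\ge1-2\sum_{j\ge1}10^{-j}\ge\tfrac12\qquad\text{if }|t-k|\le3D. \tag{9}$$

Suppose instead that $t\le k-7D-js$ for some $j\ge1$. There are at least $js$ pathways with index in $[t+2D,\,k-5D]$, and their genes satisfy $t+D<\tau<k-4D$. Hence $G_j^-$ exists and all its genes have $\tau>t+D$, and thus $\sigma>t$. By (8), $\omega_k(t)\le10^{-j}$.

Similarly, if $t\ge k+7D+js$, then $G_j^+$ exists and all its genes have $\sigma<t$, so again $\omega_k(t)\le10^{-j}$. Summing over $t$,
$$\sum_{t=1}^K\omega_k(t)\le w_D:=\min\{K,\ 14D+3s\}. \tag{10}$$

*Comparisons.* Pairs with $|\tau(g)-\tau(h)|\ge2D$ are ordered correctly. For any other pair, put $k=\tau(g)$. Both $\sigma(g)$ and $\sigma(h)$ are within $3D$ of $k$, so acceptance at $k$ involves only pathways that contain neither gene. Given $T$, it is therefore independent of $(Z_g,Z_h)$.

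If $\sigma(h)-\sigma(g)\ge D/2$, then (9) gives
$$\mathbf EV=\frac1{Kb}\sum_{t=\sigma(g)}^{\sigma(h)-1}\omega_k(t)\ge\frac D{4n}.$$
Likewise $\mathbf EV\le-D/(4n)$ if $\sigma(g)-\sigma(h)\ge D/2$. Moreover, $\mathbf E[(Z_g-Z_h)^2\mid T]\le2/b+2v=2\lambda/b$, so (10) gives $\mathbf EV^2\le2\lambda w_D/n$.

Apply Lemma 5.4 with $\rho_D=32n\lambda w_D/D^2$ and $\eta=\delta/n^3$. With probability at least $1-\delta/n$, all pairs whose indices differ by at least $D/2$ are ordered correctly.

*The update.* On this event,
$$b\big(\sigma(g)-D/2\big)\le r(g)\le b\big(\sigma(g)+D/2-1\big)-1$$
for every $g$, so the new $\tau$ is $D/2$-accurate. There are at most $n$ rounds. With probability at least $1-\delta$ the final $\tau$ is therefore $1$-accurate, which means $\tau=\sigma$.

Finally, $w_D\le D\min\{K,14+3s\}$, and $D$ ranges over powers of two. Hence
$$\sum_D\lceil4\rho_D\rceil\le Cn\lambda\min\{K,\lambda\}.$$
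Each round uses $O(\ln(n/\delta))$ batches, which gives the stated number of samples. Every step takes polynomial time. ∎

## REFERENCES

Berthet, Q., Rigollet, P., and Srivastava, P. 2019. Exact recovery in the Ising blockmodel. *Ann. Statist.* 47, 1805–1834.

Bunea, F., Giraud, C., Luo, X., et al. 2020. Model assisted variable clustering: minimax-optimal recovery and algorithms. *Ann. Statist.* 48, 111–137.

Cristea, S., Kuipers, J., and Beerenwinkel, N. 2017. pathTiMEx: joint inference of mutually exclusive cancer pathways and their progression dynamics. *J. Comput. Biol.* 24, 603–615.

De, A., O'Donnell, R., and Servedio, R. 2017. Sharp bounds for population recovery. arXiv:1703.01474.

Mao, C., Weed, J., and Rigollet, P. 2018. Minimax rates and efficient algorithms for noisy sorting. *Proc. Algorithmic Learning Theory*.

Mohaghegh Neyshabouri, M., Jun, S.-H., and Lagergren, J. 2020. Inferring tumor progression in large datasets. *PLoS Comput. Biol.* 16, e1008183.

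Polyanskiy, Y., Suresh, A.T., and Wu, Y. 2017. Sample complexity of population recovery. arXiv:1702.05574.

Raphael, B.J., and Vandin, F. 2015. Simultaneous inference of cancer pathways and tumor progression from cross-sectional mutation data. *J. Comput. Biol.* 22, 510–527.

Tsybakov, A.B. 2009. *Introduction to Nonparametric Estimation*. Springer, New York.

Vandin, F., Raphael, B.J., and Upfal, E. 2016. On the sample complexity of cancer pathways identification. *J. Comput. Biol.* 23, 30–41.

Youn, A., and Simon, R. 2012. Estimating the order of mutations during tumorigenesis from tumor genome sequencing data. *Bioinformatics* 28, 1555–1561.
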